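# Non-overlapping Probability of Hard-sphere Models with an Arbitrary Radius Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Place spheres at the points of a Poisson process of intensity $\lambda$ on $[0,1]^d$, with i.i.d. radii distributed as $R/\lambda^\eta$, and let $\mathcal P(\lambda)$ be the probability that no two overlap. Moka, Juneja and Mandjes found its decay rates for bounded $R$. In the dense regime $\eta d<1$ their rate, $-\lambda$, is that of the empty configuration and does not depend on the radii. We allow every positive $R$, with no moment or regularity assumption, and determine the order of the next term: $\lambda+\log\mathcal P(\lambda)$ is asymptotically between $2^{1-d}Q$ and $Q$, where $Q$ solves a scalar equation. The ratio to $Q$ converges for three classes of lower tails. For lognormal radii in the plane its limit is $\pi/\sqrt{12}$. For $\eta d>1$ we give an explicit equivalent of $\log\mathcal P(\lambda)$ for every $R$, which changes form when $\mathbb E R^d=\infty$. In that regime, on the torus, we also express $\mathcal P(\lambda)$ through the pressure up to a factor $1+o(1)$.

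## 1 Introduction

A hard-sphere model is a marked Poisson process of spheres conditioned on the absence of overlaps. The probability $\mathcal P(\lambda)$ of this event is the normalizing constant of the model. It is also the acceptance probability of the naive acceptance-rejection sampler. In this paper we study $\mathcal P(\lambda)$ as $\lambda\to\infty$ for an arbitrary radius distribution. This includes the gamma and lognormal distributions commonly used for polydisperse particles.

**Literature Review:** Let $\gamma$ be the volume of the unit ball and $m_1=\mathbb E(R+\hat R)^d$, where $\hat R$ is an independent copy of $R$. For bounded $R$, Moka, Juneja and Mandjes [10, Theorem 1] show that $\mathcal P(\lambda)\to1$ if $\eta d>2$, that $\log\mathcal P(\lambda)\sim-\gamma m_1\lambda^{2-\eta d}/2$ if $1<\eta d\le2$, and that $\log\mathcal P(\lambda)\sim-\lambda$ if $\eta d<1$. For $\eta d=1$ they show that $\lambda^{-1}\log\mathcal P(\lambda)$ has a limit in $[-1,0)$. On the torus they obtain $\mathcal P(\lambda)\sim\exp(-\gamma m_1\lambda^{2-\eta d}/2)$ for $5/3<\eta d<2$.

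For bounded radii and $\eta d>1$, the cluster expansion gives finer information [5, 11]. It does not reach heavy tails: already for $d=1$ it converges only under an exponential moment condition [4]. Disagreement percolation [3] uses a subcritical Boolean model and so needs $\mathbb ER^d<\infty$. For binary mixtures, Jansen and Tsagkarogiannis [6] exploit the suppression of large spheres by small ones, an effect that we also use.

For $d=1$ the pressure solves a fixed point equation [4, 12]. For equal spheres, the link between high activity and close packing is classical [2, 11], and it yields lower bounds on packings in high dimensions [7]. Scale-free radius distributions were studied in the physics literature in [14]. We know of no earlier result giving the order of $\lambda+\log\mathcal P(\lambda)$ in the dense regime for general radii when $d\ge2$.

**Our Contributions:**

- For every radius distribution and activity, we bound the hard-sphere pressure on both sides by pressures of hard rods (Proposition 1).
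- We remove the boundedness assumption from [10, Theorem 1] and sharpen its conclusions (Theorem 1). The main gain is the order of the second term in the dense regime, for every $R$. We also find the decay rate for $\eta d>1$ when $\mathbb ER^d=\infty$. When $\mathbb ER^d<\infty$, we replace the restriction $\eta d>5/3$ by a necessary and sufficient condition.
- We identify the constant of the second term for three classes of lower tails (Theorem 2). It is a scale-free pressure, a packing density for unequal spheres, or the sphere packing density. For $d\ge2$ such a constant need not exist in general.

**Organization:** Section 2 defines the model and states the comparison with hard rods. Section 3 states the main theorem, and Section 4 treats the constants of the dense regime. Section 5 concludes. The proofs are in Appendix A.

## 2 Hard-sphere Model and Pressure

**Notation:** We write $v(r)=\gamma r^d$ and $x^+=\max(x,0)$, and $f\sim g$ means $f/g\to1$. The symbol $|\cdot|$ denotes length, Lebesgue measure or total mass. The positive constants $c,C$ depend only on $d$ and may change from line to line. The maximal packing density of equal spheres in $\mathbb R^d$ is $\Delta_d$.

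**The model:** Fix $d\ge1$, $\eta>0$ and a random variable $R$ with values in $(0,\infty)$ and distribution function $F$. Two spheres overlap if the distance between their centers is less than the sum of their radii. As in [10], distance is measured either in $\mathbb R^d$ (the Euclidean model) or on the torus (the torus model). A single sphere is allowed to wrap around the torus. Statements apply to both models unless one is named. Put
$$z=\lambda^{1-\eta d},\qquad G(\lambda)=\lambda+\log\mathcal P(\lambda).$$

**Partition functions:** Let $\sigma$ be a finite measure on $(0,\infty)$, and let $r(u)=\inf\{r:\sigma(0,r]\ge u\}$ for $0<u<|\sigma|$. A sphere is a pair $b=(x,u)$, with center $x$, *label* $u$ and radius $r(u)$. We write $db=dx\,du$. For a measurable set $U$ of spheres with $|U|<\infty$, let
$$Z(U)=\sum_{n\ge0}\frac1{n!}\int_{U^n}I(\text{no two of }b_1,\dots,b_n\text{ overlap})\,db_1\cdots db_n .$$
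Let $Z_L^{\rm in}$, $Z_L^T$ and $Z_L^E$ correspond to the spheres contained in $[0,L]^d$, the spheres on the torus of side $L$, and the Euclidean spheres centered in $[0,L]^d$. Then $Z^{\rm in}_L\le Z_L^T\le Z_L^E$. Dilating the unit cube shows that $G(\lambda)$ equals $\log Z_L^E$ or $\log Z_L^T$, with $L=\lambda^\eta$ and $\sigma=z\,dF$.

Define the *pressure* $p[\sigma]$, and the unique solution $q[\sigma]\ge0$ of a fixed point equation, by
$$p[\sigma]=\sup_{L>0}L^{-d}\log Z_L^{\rm in},\qquad q[\sigma]=\int e^{-q[\sigma]v(r)}\,\sigma(dr). \tag{1}$$
The second equation is the one satisfied by the pressure of hard rods of lengths $v(r)$; see [4].

**Proposition 1.** *For every finite measure $\sigma$ on $(0,\infty)$,*
$$2^{1-d}\,q[2^{d-1}\sigma]\le p[\sigma]\le q[\sigma].$$

Write $p(z)$ and $q(z)$ for the values at $\sigma=z\,dF$, and set $Q(\lambda)=\lambda^{\eta d}q(z)$. Equivalently, $Q=Q(\lambda)$ is the unique solution of
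$$Q=\lambda\,\mathbb E\exp\big(-\gamma Q\lambda^{-\eta d}R^d\big). \tag{2}$$
As $z\to\infty$ we have $q(z)\to\infty$ and $q(z)/z\to0$. Hence $Q=o(\lambda)$ when $\eta d<1$.

## 3 Non-overlapping Probability – Arbitrary Radius

The following theorem is proved in Appendix A.2.

**Theorem 1.** *Let $R$ be any random variable with values in $(0,\infty)$, and let $\lambda\to\infty$.*

*(i) If $\eta d>1$, then*
$$-\log\mathcal P(\lambda)\sim\begin{cases}\dfrac{\gamma m_1}2\,\lambda^{2-\eta d},&\text{if }\mathbb ER^d<\infty,\\[2mm] \lambda\,\mathbb E\big[1-e^{-\gamma zR^d}\big],&\text{if }\mathbb ER^d=\infty.\end{cases}$$

*(ii) If $\eta d<1$, then $G(\lambda)\sim\lambda^{\eta d}p(z)$, and*
$$2^{1-d}\le\liminf_{\lambda\to\infty}\frac{\lambda+\log\mathcal P(\lambda)}{Q(\lambda)}\le\limsup_{\lambda\to\infty}\frac{\lambda+\log\mathcal P(\lambda)}{Q(\lambda)}\le1 .$$

*(iii) If $\eta d=1$, then $\lambda^{-1}\log\mathcal P(\lambda)\to\delta:=p(1)-1$, and*
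$$-1<2^{1-d}q(2^{d-1})-1\le\delta\le q(1)-1<0 .$$

*For the torus model the following also hold, where $\theta_0>0$ depends only on $d$.*

*(iv) If $\eta d>1$, or if $\eta d=1$ and $\mathbb E\min(1,R^d)\le\theta_0$, then*
$$\log\mathcal P(\lambda)=-\lambda+\lambda^{\eta d}p(z)+O\big(e^{-c\lambda^{1/d}}\big).$$

*(v) If $\eta d>1$ and $\mathbb ER^d<\infty$, then*
$$\log\mathcal P(\lambda)+\frac{\gamma m_1}2\lambda^{2-\eta d}=\Theta\Big(\lambda\,\mathbb E\min\big(zR^d,z^2R^{2d}\big)\Big).$$

**Remark 1** (The exponent $5/3$). In the setting of (v), $\mathcal P(\lambda)\sim\exp(-\gamma m_1\lambda^{2-\eta d}/2)$ if and only if $\lambda\,\mathbb E\min(zR^d,z^2R^{2d})\to0$. When $\mathbb ER^{2d}<\infty$, this means $\eta d>3/2$. For bounded $R$, the statements about $\eta d>1$ also follow from the cluster expansion, and we claim no novelty for that case.

**Remark 2** (Heavy tails). Suppose that $\mathbb P(R>r)\sim r^{-\alpha}$ with $0<\alpha<d$, and that $\eta d>1$. Then (i) gives
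$$-\log\mathcal P(\lambda)\sim\Gamma(1-\alpha/d)\,\gamma^{\alpha/d}\,\lambda^{1+\alpha/d-\alpha\eta}.$$
The threshold for $\mathcal P(\lambda)\to1$ therefore moves from $\eta d=2$ to $\eta d=1+d/\alpha$.

**Remark 3** (The case $\eta d=1$). For $R\equiv r$, the upper bound on $\delta$ in [10] requires $v(r)>1$ and is at least $-\frac12(1-1/v(r))^2$. The bound in (iii) is smaller, since $q(1)<3/5$ for $v(r)>1$ and $q(1)<1/2$ for $v(r)\ge2$.

## 4 Dense Regime – Exact Constants

A *packing* is a finite family of non-overlapping spheres, with radii $r_1,\dots,r_n$, contained in some cube $[0,L]^d$. For $w:(0,\infty)\to[0,\infty)$, define
$$\Pi(w)=\sup_{\text{packings}}L^{-d}\sum_{i}w(r_i),\qquad S(w)=\sup_{r>0}\frac{w(r)}{v(r)} .$$
Packings of equal spheres and the volume bound give
$$\Delta_dS(w)\le\Pi(w)\le S(w). \tag{3}$$
Let
$$w_z(r)=\log^+\big(z\,v(r)F(r)\big),\qquad t_z=\min\{r:z\,v(r)F(r)\ge1\},\qquad\tau=v(t_z).$$

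**Proposition 2.** *For every $F$ and every $z>0$,*
$$|p(z)-\Pi(w_z)|+|q(z)-S(w_z)|\le\frac C\tau\log\big(2+\tau S(w_z)\big).$$

For $\beta\ge0$ let $h_\beta(s)=\int_1^sy^{-\beta-1}dy$. Define the mean radius $M$ of a packing by $n\,h_\beta(M)=\sum_ih_\beta(r_i)$. This is the power mean of order $-\beta$, or the geometric mean if $\beta=0$. Put
$$K_d(\beta)=\sup_{\text{packings}}\frac{n\,v(M)}{L^d}.$$

**Theorem 2.** *Let $\eta d<1$ and $r_0=\inf\{r:F(r)>0\}$. All limits in $t$ are taken as $t\downarrow0$.*

*(a) Suppose that $r_0=0$ and that, for some $a\ge0$, $F(st)/F(t)\to s^a$ for all $s>0$. Then $G/Q$ tends to a constant $\kappa_d(a)$ depending only on $d$ and $a$. It satisfies*
$$2^{-(d-1)a/(a+d)}\le\kappa_d(a)\le1,\qquad\lim_{d\to\infty}\kappa_d(a)=2^{-a},\qquad\lim_{a\to\infty}\kappa_d(a)=K_d(0).$$

*(b) Suppose that $r_0=0$ and that, for some $\beta\ge0$ and some function $A(t)\to\infty$,*
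$$\frac{\log F(st)-\log F(t)}{A(t)}\to h_\beta(s)\quad\text{for all }s>0 .$$
*Then $G/Q\to K_d(\beta)$. Moreover, $\Delta_d\le K_d(\beta)\le e\Delta_d$ and $K_2(\beta)=\pi/\sqrt{12}$.*

*(c) Suppose that $r_0>0$. Then $G/Q\to\Delta_d$, and $Q\sim(1-\eta d)\lambda^{\eta d}\log\lambda/v(r_0)$.*

**Remark 4** (Examples). Uniform, gamma and Weibull radii satisfy $F(r)\sim kr^a$ at zero, for some $k,a>0$. Part (a) and (13) below then give
$$\lambda+\log\mathcal P(\lambda)\sim\kappa_d(a)\Big(k\gamma^{-a/d}\,\Gamma(1+a/d)\Big)^{d/(a+d)}\lambda^{d(1+a\eta)/(a+d)} .$$
For radii uniform on an interval $(0,r)$ we have $a=1$, and $1/2<\kappa_d(1)\le1$ in every dimension. Lognormal radii satisfy (b) with $\beta=0$, and $F(r)=\exp(-r^{-\beta})$ satisfies (b) with $\beta>0$. For constant radii, (c) is the classical close-packing limit.

**Remark 5** (Regularity is needed). The laws on $(0,\infty)$ form a complete metric space under the uniform distance of distribution functions. For fixed $z$, the ratio $p(z)/q(z)$ is continuous on this space by Lemma 2(c) below. The laws in (c) are dense, and so are those in (a) with $a=0$. Hence, for each $n$, the laws with $p(z)/q(z)>1-1/n$ for some $z>n$ form an open dense set. So do those with $p(z)/q(z)<\Delta_d+1/n$ for some $z>n$. By Baire's theorem, some law has $\limsup G/Q=1$ and $\liminf G/Q\le\Delta_d$. For $d\ge2$ the ratio then has no limit.

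## 5 Conclusion

For every radius distribution, the scalar equation (2) gives the order of $\lambda+\log\mathcal P(\lambda)$ in the dense regime. The naive acceptance-rejection sampler therefore needs $\exp(\lambda-\Theta(Q))$ iterations on average. For $\eta d>1$, the rate of [10] persists when $\mathbb ER^d<\infty$ and is otherwise set by the upper tail of $R$. We have not evaluated $\kappa_d(a)$ for fixed $d\ge2$ and $a>0$, nor $K_d(\beta)$ for $d\ge3$.

## Appendix A Proofs

For a sphere $b$ with center $x$ and radius $r$, let $N(b)$ be the set of spheres that overlap it. Let $H(b)\subset N(b)$ be the set of spheres $b'$ with $\operatorname{dist}(x,x')+r'<r$. Put $f_U(b)=Z(U\setminus N(b))/Z(U)$. The function $Z$ is increasing, and
$$Z(U)\le e^{|U|},\qquad Z(U\cup U')\le Z(U)Z(U'). \tag{4}$$
The second inequality is an equality if $U$ and $U'$ are disjoint and no sphere of $U$ overlaps one of $U'$.

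The identities in the next lemma are versions of those of Michelen and Perkins [9, Lemma 7 and Theorem 8], who adapt a recursion of Weitz [13].

**Lemma 1.** *Let $W\subset U$, and let $k:U\setminus W\to\mathbb R$ be a measurable "key" with null level sets. Put $U_b=W\cup\{b'\in U\setminus W:k(b')<k(b)\}$. Then*
$$Z(U)=Z(W)+\int_{U\setminus W}Z(U_b\setminus N(b))\,db, \tag{5}$$
$$\log Z(U)=\log Z(W)+\int_{U\setminus W}f_{U_b}(b)\,db. \tag{6}$$
*Furthermore, for every sphere $b$,*
$$f_U(b)\ge e^{-|U\cap N(b)|},\qquad\text{and}\qquad f_U(b)\le1/Z(H(b))\ \text{ if }H(b)\subset U. \tag{7}$$

*Proof.* For (5), single out the sphere of largest key in each configuration not contained in $W$. Now apply (5) to $U^s=W\cup\{k\le s\}$. It shows that $s\mapsto Z(U^s)$ is continuous, and that its Stieltjes measure is the image of $Z(U_b\setminus N(b))\,db$ under $k$. The chain rule gives (6). Both bounds in (7) follow from (4). For the second, note that no sphere outside $N(b)$ overlaps a sphere of $H(b)$. $\square$

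**Lemma 2.** *Let $\sigma,\sigma'$ be finite measures on $(0,\infty)$.*

*(a) $p[\sigma]\le|\sigma|$ and $p[\sigma+\sigma']\le p[\sigma]+p[\sigma']$.*

*(b) If $\sigma(0,r]\le\sigma'(0,r]$ for all $r$, then $p[\sigma]\le p[\sigma']$.*

*(c) Both $|p[\sigma]-p[\sigma']|$ and $|q[\sigma]-q[\sigma']|$ are at most $\epsilon:=\sup_r|\sigma(0,r]-\sigma'(0,r]|$.*

*(d) If $\sigma'(0,s]=t^d\sigma(0,ts]$ for all $s$, then $p[\sigma']=t^dp[\sigma]$ and $q[\sigma']=t^dq[\sigma]$.*

*Proof.* Part (a) follows from (4), and (d) is a dilation. In (b), every label of $\sigma$ is a label of $\sigma'$ whose radius is no larger. For (c), split $\sigma$ into a part of mass at most $\epsilon$ and a part with distribution function $(\sigma(0,r]-\epsilon)^+$, and use (a) and (b). For $q$, integration by parts gives $|\int e^{-yv}d(\sigma-\sigma')|\le\epsilon$ for $y\ge0$, while $y-\int e^{-yv}d\sigma$ increases in $y$ with slope at least one. $\square$

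**Lemma 3.** *Write $p=p[\sigma]$. Then $\log Z_L^E\ge pL^d$ for all $L>0$. For $L>4$ and $Z_L\in\{Z_L^T,Z_L^E\}$,*
$$|\log Z_L-pL^d|\le C\big(pL^{d-1/2}+L^{d/2}\log(1+|\sigma|L^d)\big).$$

*Proof.* By (4), $(Z^{\rm in}_{L'})^{n^d}\le Z^E_{nL'}\le(Z_L^E)^{\lceil nL'/L\rceil^d}$. Letting $n\to\infty$ gives the first claim.

Put $T=\sqrt L$, and cover $[0,L]^d$ by at most $CL^{d/2}$ cubes of diameter $T$. In a non-overlapping configuration, each cube holds at most one center of a sphere with radius above $T$. By (4), forbidding these spheres lowers $\log Z^E_{L'}$ by at most $B=CL^{d/2}\log(1+|\sigma|L^d)$, for every $L'\le L$. The remaining spheres lie in a cube of side $L'+2T$. Therefore
$$p(L-2T)^d-B\le\log Z^E_{L-2T}-B\le\log Z_L^{\rm in}\le\log Z_L^E\le p(L+2T)^d+B.\qquad\square$$

### A.1 Proof of Proposition 1

**Upper Bound:** We use a continuous form of the familiar encoding of a packing by a left-to-right scan. Write $q=q[\sigma]$. For a bounded open set $D\subset\mathbb R^d$, let $Z_n(D)$ be the partition function of the spheres with closure in $D$, truncated to at most $n$ spheres. We prove $Z_n(D)\le e^{q|D|}$ by induction. The case $n=0$ is trivial.

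Describe a sphere by its label and its rightmost point $y\in D$, and use the key $y_1$. The open sphere lies in $D_y=\{y'\in D:y_1'<y_1\}$. Up to a null set, the spheres of smaller key that do not overlap it lie in $D_y$ with its closure removed. This open set has volume $|D_y|-v(r)$. The truncated form of (5) and (1) give
$$Z_{n+1}(D)\le1+\int_D\int e^{q(|D_y|-v(r))}\,\sigma(dr)\,dy=1+\int_Dq\,e^{q|D_y|}\,dy=e^{q|D|}.$$
Taking $D=(0,L)^d$ and $n\to\infty$ gives $p[\sigma]\le q$.

**Lower Bound:** By Lemma 2(c), we may assume that $\sigma$ has masses $z_i>0$ at finitely many radii $r_i$. Put $v_i=v(r_i)$, $s=2^{1-d}q[2^{d-1}\sigma]$ and $g_i=z_i\exp(-2^{d-1}sv_i)$. Then $\sum_ig_i=s$.

We first choose a key that divides each excluded volume suitably between the two spheres involved. Define
$$V_{ij}(t)=\big|\{y\in\mathbb R^d:|y|<r_i+r_j,\ y_1<t\}\big|,\qquad a_{ij}=v(r_i+r_j)\frac{v_i}{v_i+v_j}\le2^{d-1}v_i,$$
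and $\Phi_{ij}(t)=\int_0^t(V_{ij}-a_{ij})$. Since $0<a_{ij}<v(r_i+r_j)$, each $\Phi_{ij}$ tends to $+\infty$ as $|t|\to\infty$. So the $C^1$ function $\sum_{i,j}g_ig_j\Phi_{ij}(\xi_i-\xi_j)$ has a minimizer $\xi$. We have $\Phi_{ji}'(-t)=-\Phi'_{ij}(t)$. The vanishing of the derivative in $\xi_i$ therefore gives
$$\sum_jg_jV_{ij}(\xi_i-\xi_j)=\sum_jg_ja_{ij}\le2^{d-1}sv_i. \tag{8}$$

Give a sphere of radius $r_i$ and center $x$ the key $x_1+\xi_i$, take $W=\emptyset$, and let $m(db)=e^{-2^{d-1}sv(r)}db$. For any set $U$ of spheres centered in $[0,L]^d$, (8) shows that $m(U_b\cap N(b))\le2^{d-1}sv(r)$. Hence
$$e^{m(U)}=1+\int_Ue^{m(U_b)}\,m(db)\le1+\int_Ue^{m(U_b\setminus N(b))}\,db .$$
Comparison with (5) gives $Z(U)\ge e^{m(U)}$, by induction on the largest number of non-overlapping spheres in $U$. This number is finite, and it is smaller for $U_b\setminus N(b)$ when $b\in U$. Thus $\log Z_L^E\ge sL^d$, and Lemma 3 gives $p[\sigma]\ge s$. $\square$

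### A.2 Proof of Theorem 1

**Case: $\eta d\le1$.** Here $z\ge1$, so $p(z)\ge p(1)>0$ by Lemma 2(b) and Proposition 1. Lemma 3 with $L=\lambda^\eta$ gives $G(\lambda)\sim\lambda^{\eta d}p(z)$. Parts (ii) and (iii) now follow from Proposition 1, since $q(\cdot)$ is increasing and $0<q(1)<1$.

For the other parts, dilate the unit cube to side $\ell=\lambda^{1/d}$. Then $|\sigma|=1$ and $r(u)=z^{1/d}\rho(u)$, where $\rho$ is the quantile function of $R$. As in [10], we order the spheres by radius: the key is the label.

Taking $W=U\setminus N(b)$ in (6) gives
$$f_U(b)=\exp\Big(-\int_{U\cap N(b)}f_{U[b']}(b')\,db'\Big),\qquad U[b']=U\setminus\{b''\in N(b):u''\ge u'\}. \tag{9}$$
If all radii in $U$ are at most $s$, then (6), (7) and (9) give
$$\log Z(U)\ge|U|e^{-v(2s)},\qquad f_U(b)\le\exp\big(-|U\cap N(b)|\,e^{-v(2s)}\big). \tag{10}$$
For $b=(x,u)$, let $U_u$ be the set of all spheres with label below $u$, and put $f(b)=f_{U_u}(b)$. Note that $H(b)\subset U_u$. By (6) and (7),
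$$-\log\mathcal P(\lambda)=\int(1-f(b))\,db,\qquad f(b)\ge e^{-\nu(u)},\quad\nu(u):=\int_0^uv\big(r(u)+r(u')\big)\,du'. \tag{11}$$
We have $\nu(u)\le v(2r(u))$ and $\int_0^1\nu(u)\,du=\gamma m_1z/2$.

**Part (i), Case: $\mathbb ER^d<\infty$.** By (11), $-\log\mathcal P(\lambda)\le\gamma m_1\lambda z/2$. Conversely, fix $u$ and $y\in(0,1)^d$, and let $b=(\ell y,u)$. Since $r(u)\to0$, eventually $|U_u\cap N(b)|=\nu(u)$. Then (10) gives $1-f(b)\ge(1-o(1))\nu(u)$. As $\nu(u)/z$ does not depend on $\lambda$, Fatou's lemma gives the matching bound.

**Part (i), Case: $\mathbb ER^d=\infty$.** Let $J=\int_0^1(1-e^{-v(r(u))})\,du$. Then $J/z\to\infty$. For fixed $u_1<1$, the labels below $u_1$ thus contribute $O(z)=o(J)$ both to $J$ and to $\int_0^1(1-e^{-\nu})$. The ratio
$$\frac{\nu(u)}{v(r(u))}=\int_0^u\big(1+\rho(u')/\rho(u)\big)^d\,du'$$
does not depend on $\lambda$, and it tends to $1$ as $u\uparrow1$ by dominated convergence. Also $1-e^{-ky}\le k(1-e^{-y})$ for $k\ge1$ and $y\ge0$, with the reverse inequality for $0\le k\le1$. So (11) gives $-\log\mathcal P(\lambda)\le(1+o(1))\lambda J$.

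Conversely, fix $\epsilon\in(0,1/2)$ and choose $u_1$ with $\rho(u_1)>\rho(1-\epsilon)/\epsilon$. Let $u>u_1$ and $x\in[\epsilon\ell,(1-\epsilon)\ell]^d$. Then $H(b)$ contains all spheres with label at most $1-\epsilon$ centered within $\min((1-\epsilon)r(u),\epsilon\ell)$ of $x$. Their radii tend to zero uniformly, and $v(\epsilon\ell)\to\infty$. By (7) and (10), uniformly in such $b$,
$$1-f(b)\ge\big((1-\epsilon)^{d+1}-o(1)\big)\big(1-e^{-v(r(u))}\big).$$
Integrate over $b$ and let $\epsilon\downarrow0$.

**Part (v).** By (11), the left side of (v) equals $\int(\nu(u)-1+f(b))\,db$. The integrand is at least $\nu-1+e^{-\nu}\ge c\min(\nu,\nu^2)$. For $u\ge1/2$ we have $\nu(u)\ge v(r(u))/2$. Since $r(u)$ is nondecreasing, the lower bound follows.

If $r(u)>1$, the integrand is at most $\nu(u)\le Cr(u)^d$. If $r(u)\le1$ and $\ell>4$, then $|U_u\cap N(b)|=\nu(u)$ on the torus. With $y=v(2r(u))$, (10) bounds the integrand by
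$$\nu(1-e^{-y})+\nu^2/2\le\tfrac32y^2=Cr(u)^{2d}.$$

**Part (iv).** Let $\theta=\int_0^1\min(1,r(u)^d)\,du$, which tends to zero if $\eta d>1$. Keep $\sigma$ fixed and let $\ell'\ge\ell$. We show that $\theta\le\theta_0$ implies
$$\big|\ell^{-d}\log Z^T_\ell-\ell'^{-d}\log Z^T_{\ell'}\big|\le Ce^{-c\ell}. \tag{12}$$
Part (iv) follows by letting $\ell'\to\infty$ and using Lemmas 3 and 2(d).

*Large spheres are suppressed.* If $\theta\le2^{-d-1}$, at least half of the labels have radius at most $1/2$. If $b$ has radius $r\ge2$, then $H(b)$ contains all such spheres centered within $\min(r,\ell)/2$ of its center. By (7) and (10), on either torus,
$$f_U(b)\le\omega(\min(r,\ell))\quad\text{whenever }H(b)\subset U,$$
where $\omega(r)=\exp(c_0(2^d-r^d))$ and $c_0=2^{-d-1}\gamma e^{-\gamma}$. For $r<2$ this bound is trivial.

*A contraction.* Consider for now only spheres of radius at most $\ell/4$. Let $|x|$ be the distance to the origin, and let $\mathcal C$ be the set of spheres with $|x|+r\le\ell/4$. Distances within $\mathcal C$ are Euclidean, so we identify its copies on the two tori.

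Call $U$ *hereditary* if $H(b')\subset U$ for all $b'\in U$. Call $(U,U',b)$ *admissible* if $U$ and $U'$ are hereditary sets on the respective tori, $U\cap\mathcal C=U'\cap\mathcal C$, $b\in\mathcal C$ and $H(b)\subset U$.

If $U$ is hereditary, so is the set $U[b']$ in (9). Indeed, if $b_2\in H(b_1)$ lies in $N(b)$, then $b_1$ lies in $N(b)$ and has a larger label. Also $H(b')\subset U[b']$. So if $(U,U',b)$ is admissible and $b'\in U\cap N(b)\cap\mathcal C$, then $(U[b'],U'[b'],b')$ is admissible.

With $c_1=c_0/4$, define
$$\phi(b)=\omega(r)\,(\sqrt\theta+r^d)\,e^{c_1(|x|+r-\ell/4)},\qquad B=\sup_{\text{admissible}}\frac{|f_U(b)-f_{U'}(b)|}{\phi(b)} .$$
Then $B\le\theta^{-1/2}e^{c_1\ell/4}<\infty$. For $b'\in N(b)$ we have $|x'|+r'\le|x|+r+2r'$. Moreover $\omega(r')e^{2c_1r'}\le Ce^{-c_0r'^d/2}$. Hence $\int_0^1r'^{\,jd}\omega(r')e^{2c_1r'}du'$ is at most $C$ for $j=0$ and at most $C\theta$ for $j=1,2$. Using $v(r+r')\le C(r^d+r'^d)$, we obtain on either torus
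$$\omega(r)\int_{N(b)}\phi(b')\,db'\le C_1\sqrt\theta\,\phi(b),$$
where $C_1$ depends only on $d$.

Now compare (9) for $U$ and $U'$. Both exponentials are at most $\omega(r)$, so they differ by at most $\omega(r)$ times the difference of the exponents. For $b'\in\mathcal C$ the integrands differ by at most $B\phi(b')$. For $b'\notin\mathcal C$ each integrand is at most $\omega(r')\le\theta^{-1/2}\phi(b')$. Therefore
$$B\le C_1\sqrt\theta\,\big(B+2\theta^{-1/2}\big).$$
For $\theta_0$ small enough, this gives $B\le4C_1$.

*Proof of (12).* By (6) and translation invariance, the two terms in (12) equal $\int_0^1f(0,u)\,du$ on the respective tori. If $r(u)\le\ell/4$, the integrands differ by at most $B\phi(0,u)\le Ce^{-c_1\ell/4}$. Otherwise both are at most $\omega(\ell/4)$. $\square$

### A.3 Proof of Proposition 2

Write $w=w_z$, $S=S(w)$ and $t=t_z$. Note that $w=0$ on $(0,t)$.

**Upper Bound:** Let $\tilde w=w+2\log(1+w)$. We have $zF(t-)\le1/\tau$ and $zF(r(u))\ge u$. So a label $u>1/\tau$ has $r(u)\ge t$ and $w(r(u))\ge\log(\tau u)$. It follows that
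$$\int_0^ze^{-\tilde w(r(u))}\,du\le\frac1\tau+\int_{1/\tau}^\infty\frac{du}{\tau u\,(1+\log\tau u)^2}=\frac2\tau .$$
The indicator of being a packing of $[0,L]^d$ is at most $\exp(L^d\Pi(\tilde w)-\sum_i\tilde w(r_i))$. Inserting this into $Z_L^{\rm in}$ gives $p(z)\le\Pi(\tilde w)+2/\tau$. For $r\ge t$, concavity gives
$$\log(1+w(r))\le\log(1+Sv(r))\le\frac{v(r)}\tau\log(1+S\tau).$$
Hence $\Pi(\tilde w)\le\Pi(w)+2\tau^{-1}\log(1+S\tau)$.

**Lower Bound:** Take a packing of $[0,L]^d$ and discard the spheres of radius below $t$. At most $L^d/\tau$ spheres remain. Dilate the packing by $1+\epsilon$, where $\epsilon=1/(2+S\tau)$. The $i$th dilated sphere contains all spheres of radius at most $r_i$ centered within $\epsilon r_i$ of its center. These have measure $z\epsilon^dv(r_i)F(r_i)=\epsilon^de^{w(r_i)}$. Thus $Z^{\rm in}_{(1+\epsilon)L}\ge\prod_i\epsilon^de^{w(r_i)}$, and
$$p(z)\ge(1+\epsilon)^{-d}\,\Pi(w)-\frac d\tau\log\frac1\epsilon\ge\Pi(w)-\frac d\tau-\frac d\tau\log(2+S\tau).$$

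**The bound for $q$:** Apply what we have proved in dimension one, to the radius $v(R)/2$. This leaves $q(z)$, $S$ and $\tau$ unchanged. In dimension one, $p=q$ by Proposition 1 and $\Pi=S$ by (3). $\square$

### A.4 Proof of Theorem 2

By Theorem 1(ii), it suffices to study $p(z)/q(z)$ as $z\to\infty$. We first establish the three limits, and then the properties of the constants.

**Case (a).** Put $t=q(z)^{-1/d}$, so that $t\to0$, and define $\sigma_z(0,s]=zt^dF(ts)$. By Lemma 2(d), $p[\sigma_z]=p(z)/q(z)$ and $q[\sigma_z]=1$.

The ratio $F(2y)/F(y)$ is bounded on $(0,\infty)$. Hence $F(ts)/F(t)$ is bounded by a polynomial in $s$ that does not depend on $t$. Integration by parts and dominated convergence give
$$1=\int_0^\infty\sigma_z(0,s]\,e^{-v(s)}\,dv(s)\sim zt^dF(t)\,\gamma^{-a/d}\,\Gamma(1+a/d). \tag{13}$$
So $\sigma_z(0,s]\to v(s)^{a/d}/\Gamma(1+a/d)$, and $\sigma_z(0,s]$ is bounded by a fixed polynomial in $s$ for large $z$.

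Suppose that $a=0$, and let $y_z=2^{1-d}q[2^{d-1}\sigma_z]$. Proposition 1 gives $y_z\le p[\sigma_z]\le1$. By (1), $y_z\ge e^{-2^{d-1}v(\epsilon)}\sigma_z(0,\epsilon]$ for each $\epsilon>0$. Hence $p[\sigma_z]\to1$.

Suppose that $a>0$. Define $\mu_a(0,s]=v(s)^{a/d}/\Gamma(1+a/d)$, and let a superscript $T$ denote restriction to $(0,T]$. The distribution function of $\sigma_z^T$ converges uniformly to that of $\mu_a^T$, because it is monotone and the limit is continuous. By Lemma 2(c), $p[\sigma_z^T]\to p[\mu_a^T]$.

Given $\epsilon>0$, the polynomial bound gives $\int_{(T,\infty)}e^{-\epsilon v}d\sigma_z\le\epsilon$ for all large $T$ and $z$. Then $q[\sigma_z-\sigma_z^T]\le\epsilon$. Proposition 1 and Lemma 2 yield $p[\sigma_z^T]\le p[\sigma_z]\le p[\sigma_z^T]+\epsilon$. Therefore
$$p(z)/q(z)\to\kappa_d(a):=\lim_{T\to\infty}p[\mu_a^T].$$
To bound this constant, take $F(r)=\min(r,1)^a$. By (13), $q(z)$ is then asymptotic to a multiple of $z^{d/(a+d)}$. Proposition 1 gives $2^{-(d-1)a/(a+d)}\le\kappa_d(a)\le1$.

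**Case (b).** Let $t=t_z$, so that $t\to0$, and write $A=A(t)$. We claim that
$$\sup_{s>0}\ s^{-d}\,\big|w_z(ts)/A-h_\beta(s)^+\big|\to0. \tag{14}$$
For $s<1$ both terms vanish. For such $s$ we also have $z\,v(ts)F(ts)<1$, which gives
$$w_z(t)\le-d\log s+\log F(t)-\log F(ts).$$
Dividing by $A$, and letting $z\to\infty$ and then $s\uparrow1$, shows that $w_z(t)=o(A)$. For $s\ge1$,
$$w_z(ts)=w_z(t)+d\log s+\log F(ts)-\log F(t).$$
So $w_z(ts)/A\to h_\beta(s)$, uniformly on compact subsets of $[1,\infty)$ by monotonicity.

To handle large $s$, put $D(y)=\log F(2y)-\log F(y)$. As $y\downarrow0$, we have $D(y)\sim h_\beta(2)A(y)$ and $D(2y)/D(y)\to2^{-\beta}$. Choose $y_0$ with $D(2y)\le\sqrt2D(y)$ for $y\le y_0$. On $[y_0,\infty)$ we have $D\le-\log F(y_0)\le D(t)$ for small $t$. Thus $D(2^jt)\le2^{j/2}D(t)$ for all $j\ge0$. Summing gives $w_z(ts)\le CA\sqrt s$ for $s\ge1$, which proves (14).

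Both $\Pi$ and $S$ are positively homogeneous, and both are multiplied by $t^d$ when $w$ is replaced by $w(t\,\cdot)$. Both change by at most $S(|w-w'|)$ when $w$ is replaced by $w'$. So (14) implies $\tau S(w_z)\to\infty$. Proposition 2 and (3) then give
$$\frac{p(z)}{q(z)}\sim\frac{\Pi(w_z)}{S(w_z)}\to\frac{\Pi(h_\beta^+)}{S(h_\beta^+)} .$$
Spheres of negative weight can be discarded, so $\Pi(h_\beta^+)$ is the supremum over packings of
$$\frac{n\,h_\beta(M)}{L^d}=\frac{n\,v(M)}{L^d}\cdot\frac{h_\beta(M)}{v(M)} .$$
A dilation preserves the first factor on the right and gives $M$ any prescribed value. Hence $\Pi(h_\beta^+)=K_d(\beta)S(h_\beta^+)$.

**Case (c).** For $z\ge1$, $w_z$ vanishes below $r_0$ and $w_z(r)\le\log z+v(r)$. A packing has at most $\Delta_dL^d/v(r_0)$ spheres of radius at least $r_0$. So
$$S(w_z)\le\frac{\log z}{v(r_0)}+1,\qquad\Pi(w_z)\le\frac{\Delta_d\log z}{v(r_0)}+1 .$$
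For each $r>r_0$ we have $w_z(r)\sim\log z$. Together with (3), this shows that both bounds are asymptotic equalities. Since $\tau\ge v(r_0)$, we have $\tau S(w_z)\to\infty$, and Proposition 2 gives (c).

**Bounds on $K_d(\beta)$.** Equal radii give $K_d(\beta)\ge\Delta_d$, and the power mean inequality gives $K_d(\beta)\le K_d(0)$. Counting the spheres of radius at least $s$ gives
$$\Pi(\log^+)\le\int_1^\infty\frac{\Delta_d}{v(s)}\frac{ds}s=\frac{\Delta_d}{\gamma d}.$$
Since $S(\log^+)=1/(\gamma de)$, we get $K_d(0)\le e\Delta_d$.

For $d=2$ we use an inequality of Fejes Tóth [1], whose argument we recall. The power diagram of a packing divides the square into $n$ convex polygons, each containing its disc. If the $i$th polygon has $k_i$ sides, its area is at least $r_i^2k_i\tan(\pi/k_i)$. By Euler's formula, the mean of the $k_i$ is at most six [1]. The function $k^{-1}\cot(\pi/k)$ is increasing and concave for $k\ge3$, as the power series of $x\cot x$ shows. The Cauchy–Schwarz and Jensen inequalities give
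$$\Big(\sum_ir_i\Big)^2\le L^2\sum_i\frac{\cot(\pi/k_i)}{k_i}\le\frac{nL^2}{\sqrt{12}} .$$
As $M$ is at most the arithmetic mean of the radii, $K_2(\beta)\le\pi/\sqrt{12}=\Delta_2$.

**The limit $a\to\infty$.** Take $F(r)=\min(r,1)^a$, large $z$, and $t=t_z$. Then $0\le w_z(ts)\le(a+d)\log^+s$, with equality on the right for $s\le1/t$. As $z\to\infty$, it follows as in Case (b) that $\Pi(w_z)/S(w_z)\to K_d(0)$ and $\tau S(w_z)\to(a+d)/(de)$. Proposition 2 gives $\kappa_d(a)=K_d(0)+O(a^{-1}\log a)$.

**The limit $d\to\infty$.** Only the upper bound for $a>0$ remains. Fix $\epsilon\in(0,1/5)$, and define $r_1$ by $v(2r_1)=e^{3\epsilon d}$. Then $v(r_1)<1$. Split $\mu_a^T$ into three parts.

- The radii up to $r_1$ have mass at most $2^{-a}e^{3\epsilon a}+o(1)$.
- The radii with $v(r)>1$ have pressure at most $\epsilon$ for large $d$. This follows from Proposition 1, since $\int_{v>1}e^{-\epsilon v}d\mu_a=\Gamma(a/d)^{-1}\int_1^\infty e^{-\epsilon y}y^{a/d-1}dy\to0$.
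- The remaining radii have mass at most $2$. By Lemma 2(b), their pressure is at most the pressure $p_*$ of the measure with mass $2$ at $r_1$.

By Lemma 2(a), it suffices to show that $p_*\le2\epsilon+o(1)$. We use the counting method of Kleitman and Winston [8].

Let $L=d^2$, $V=L^d$ and $m=\epsilon e^{\epsilon d}/40$. Let $B_x$ be the ball of radius $2r_1$ about $x$. We claim that, for large $d$, every measurable $Y\subset[0,L]^d$ with $|Y|\ge\epsilon V$ has a point $x$ with $|Y\cap B_x|\ge m$.

Let $X$ be a centered Gaussian vector with covariance $(s^2/d)I$ and density $g$, where $s=2r_1e^{-\epsilon}$. By Stirling's formula, $2\pi es^2/d\to e^{4\epsilon}$. By the law of large numbers, with probability $1-o(1)$ we have $|X|<2r_1$ and $g(X)\le e^{-\epsilon d}$. If the claim fails for $Y$, then
$$\iint_{Y\times Y}g(x-y)\,dx\,dy\le(\epsilon/40+o(1))|Y| .$$
On the other hand, $g=g_1*g_1$ for a centered Gaussian density $g_1$, so the double integral equals $\int(I_Y*g_1)^2$. For large $d$, at least half of the mass of $I_Y*g_1$ lies in $[-d,L+d]^d$. This cube has volume at most $e^2V$. By the Cauchy–Schwarz inequality, the double integral is at least $|Y|^2/(4e^2V)\ge\epsilon|Y|/30$. This contradiction proves the claim.

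For any measurable $Y\subset[0,L]^d$, the set $Y_0=\{x\in Y:|Y\cap B_x|<m\}$ therefore has volume below $\epsilon V$. Let $Z(Y)$ be the partition function for centers in $Y$ and mass $2$ at $r_1$. By (4) and (5),
$$Z(Y)\le e^{2\epsilon V}+2\int_{Y\setminus Y_0}Z(Y\setminus B_x)\,dx .$$
Induction on $j$ gives $Z(Y)\le e^{2\epsilon V}(1+2V)^j$ whenever $|Y|<(j+1)m$. By the first claim of Lemma 3,
$$p_*\le2\epsilon+m^{-1}\log(1+2V)=2\epsilon+o(1).\qquad\square$$

## References

[1] L. Fejes Tóth. *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, Berlin, 1953.

[2] M. E. Fisher. Bounds for the derivatives of the free energy and the pressure of a hard-core system near close packing. *J. Chem. Phys.*, 42, 1965.

[3] C. Hofer-Temmel and P. Houdebert. Disagreement percolation for Gibbs ball models. *Stochastic Process. Appl.*, 129, 2019.

[4] S. Jansen. Cluster and virial expansions for the multi-species Tonks gas. *J. Stat. Phys.*, 161, 2015. arXiv:1503.02338.

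[5] S. Jansen. Cluster expansions for Gibbs point processes. *Adv. in Appl. Probab.*, 51, 2019. arXiv:1807.10725.

[6] S. Jansen and D. Tsagkarogiannis. Cluster expansions with renormalized activities and applications to colloids. *Ann. Henri Poincaré*, 21, 2020. arXiv:1903.01825.

[7] M. Jenssen, F. Joos, and W. Perkins. On the hard sphere model and sphere packings in high dimensions. *Forum Math. Sigma*, 7:e1, 2019.

[8] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 41, 1982.

[9] M. Michelen and W. Perkins. Analyticity for classical gasses via recursion. *Comm. Math. Phys.*, 399, 2023. arXiv:2008.00972.

[10] S. B. Moka, S. Juneja, and M. R. H. Mandjes. Perfect sampling for Gibbs processes with a focus on hard-sphere models. arXiv:1705.00142. Later titled *Rejection and importance sampling based perfect simulation for Gibbs hard-sphere models*.

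[11] D. Ruelle. *Statistical Mechanics: Rigorous Results*. Benjamin, New York, 1969.

[12] L. Tonks. The complete equation of state of one, two and three-dimensional gases of hard elastic spheres. *Phys. Rev.*, 50, 1936.

[13] D. Weitz. Counting independent sets up to the tree threshold. In *Proc. 38th ACM Symposium on Theory of Computing*, 2006.

[14] J. Zhang, R. Blaak, E. Trizac, J. A. Cuesta, and D. Frenkel. Optimal packing of polydisperse hard-sphere fluids. *J. Chem. Phys.*, 110, 1999. arXiv:cond-mat/9811404.
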